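\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Condition Numbers of Indefinite Ghost Wishart Matrices of Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be an $L\times N$ matrix of real, complex, quaternionic or ghost normals, with $\beta>0$ and $L>N-1$, and let $\Sigma$ be diagonal, nonsingular and indefinite. Movassagh and Edelman found the distribution of the condition number of $W^{*}W\Sigma$, the ratio of its extreme absolute eigenvalues, for $N=2$. We give the density for every $N$ as a multiple Euler integral. For fixed $\beta$ we then determine the order of magnitude of the condition number, uniformly in $\Sigma$ and in the integers $L\ge N$. When $L-N\to\infty$ it concentrates at an explicit value. When $L-N$ is fixed and $N\to\infty$, we construct all its limit laws and find their tails. Cancellation in $\tr\Sigma^{-1}$ improves the conditioning: for $L=N$ and $\Sigma=\diag(\pm1)$ the order is $N^{3/2}+N|\tr\Sigma|$, against $N^{2}$ for $\Sigma=I$.
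\end{abstract}

\section*{Problem Statement}

Take an $L\times N$ matrix $W$ of independent real $(\beta=1)$, complex $(\beta=2)$ or quaternionic $(\beta=4)$ normals, each real component being standard. Take a nonsingular $\Sigma=\diag(x_1,\dots,x_N)$ with entries of both signs. The eigenvalues $\lambda_1>\dots>\lambda_N$ of $\frac12W^{*}W\Sigma$ are real, and the condition number is
\[
\sigma=\frac{\max_i|\lambda_i|}{\min_i|\lambda_i|}.
\]
How is $\sigma$ distributed, and how large is it?

Movassagh and Edelman \cite{ME} answered the first question for $N=2$ and all $\beta>0$, and proposed the extension to general $N$. For positive definite $\Sigma$ the eigenvalue density is known for all $\beta$ \cite{DEKV,F}. Asymptotic results in the definite case are in \cite{E,ES,RR} for $\Sigma=I$ and in \cite{HHN} for complex correlated matrices. For indefinite $\Sigma$, Forrester, Ipsen and Liu \cite{FIL} found the eigenvalue density when $\beta=2$. Keating and Xu \cite{KX} treat, for all $\beta$, the largest eigenvalues of signed sums of Laguerre ensembles whose free cumulants are nonnegative.

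Throughout,
\[
\theta=\beta/2,\qquad n=L-N+1,\qquad \alpha=\theta n,
\]
and $\Gam(s)$ is the law of $\frac12\chi^2_{2s}$. Build $\frac12W\Sigma W^{*}$ one column of $W$ at a time. In an eigenbasis of the partial sum, the next column has independent normal coordinates. Their phases can be removed, and the part in the kernel matters only through its length. Hence $\lambda\eqd\lambda^{(N)}$, where $\lambda^{(0)}$ is empty and
\begin{equation}\label{model}
\lambda^{(k)}=\eig\Big(\diag(\lambda^{(k-1)},0)+x_kv_kv_k^{T}\Big),\qquad
v_k\sim\tfrac1{\sqrt2}\big(\chi_\beta,\dots,\chi_\beta,\chi_{\beta(L-k+1)}\big)^T\in\mathbb R^k .
\end{equation}
All the $\chi$'s are independent and eigenvalues are listed in decreasing order. We take (\ref{model}) as the definition for every $\beta>0$ and real $L>N-1$. It is the model of \cite{DEKV,F} with signs allowed, and for $N=2$ it is the matrix $\frac12R\Sigma R^T$ of \cite{ME}.

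We prove three theorems, each for all $\beta>0$. Theorem \ref{exact} gives the density of $\sigma$ for every $N$. Theorem \ref{size} shows that for fixed $\beta$ and integers $L\ge N$, $\sigma$ is of order
\begin{equation}\label{scale}
\bar\sigma=L\,\|\Sigma\|\left(\frac{\|\Sigma^{-1}\|}{n}+\frac{\sqrt{\tr\Sigma^{-2}}}{n^{3/2}}+\frac{|\tr\Sigma^{-1}|}{n^{2}}\right),
\end{equation}
and gives its asymptotic value when $n\to\infty$. Theorem \ref{limit} gives the limit laws and tails for fixed $n$. No bound on the condition number of $\Sigma$ is assumed anywhere.

For a vector, $\|\cdot\|$ is the largest modulus of an entry, $|\cdot|$ is the Euclidean length, $p_k$ is the $k$th power sum, and powers are taken entrywise. We write $\Delta(y)=\prod_{i<j}|y_i-y_j|$, and $\Rightarrow$ for convergence in distribution.

\section*{Distribution of the Eigenvalues}

We apply the Dixon--Anderson change of variables (see \cite{FR}) to each step of (\ref{model}). Put $d=(\lambda^{(k-1)},0)$, and let $g_j\sim\Gam(s_j)$ be the squared entries of $v_k$. Thus $s_j=\theta$ for $j<k$ and $\sum_j s_j=\theta L$. We have
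\[
\frac{\prod_i(z-\lambda^{(k)}_i)}{\prod_j(z-d_j)}=1-x_k\sum_j\frac{g_j}{z-d_j}.
\]
When the $d_j$ are distinct, this is a bijection between positive vectors $g$ and vectors $\lambda^{(k)}$ that strictly interlace $d$, from above if $x_k>0$ and from below if $x_k<0$. By induction the $d_j$ are almost surely distinct. Residues and the expansion at infinity give
\[
g_j=\frac{\prod_i|\lambda_i^{(k)}-d_j|}{|x_k|\prod_{l\ne j}|d_j-d_l|},\qquad
x_k\sum_jg_j=p_1(\lambda^{(k)})-p_1(\lambda^{(k-1)}).
\]
Since $\partial g_j/\partial\lambda_i^{(k)}=g_j/(\lambda^{(k)}_i-d_j)$, Cauchy's determinant gives the Jacobian $|x_k|^{-k}\Delta(\lambda^{(k)})/\Delta(d)$. The conditional density of $\lambda^{(k)}$ is therefore
\[
\frac{|x_k|^{-\theta L}e^{-\sum g_j}}{\prod_j\Gamma(s_j)}\,
\frac{\Delta(\lambda^{(k)})}{\Delta(\lambda^{(k-1)})^{\beta-1}}\,
\frac{\prod_i|\lambda_i^{(k)}|^{\theta(L-k+1)-1}}{\prod_j|\lambda_j^{(k-1)}|^{\theta(L-k+2)-1}}
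\prod_{i,j}|\lambda_i^{(k)}-\lambda_j^{(k-1)}|^{\theta-1}.
\]

Let $\mathcal C$ be the cone of arrays $\Lambda=(\lambda^{(1)},\dots,\lambda^{(N)})$ that interlace in this way, and write $\lambda=\lambda^{(N)}$. In the product over $k$ the third fraction telescopes. So $\Lambda$ has density $C_0J(\Lambda)e^{-Q(\Lambda)}$ on $\mathcal C$, where
\begin{align*}
J(\Lambda)&=\Delta(\lambda)\prod_{i=1}^N|\lambda_i|^{\alpha-1}\prod_{k=1}^{N-1}\Big(\Delta(\lambda^{(k)})^{2-\beta}\prod_{i,j}|\lambda_i^{(k+1)}-\lambda_j^{(k)}|^{\theta-1}\Big),\\
Q(\Lambda)&=\sum_{k=1}^N\frac{p_1(\lambda^{(k)})-p_1(\lambda^{(k-1)})}{x_k},\qquad
\frac1{C_0}=|\det\Sigma|^{\theta L}\,\Gamma(\theta)^{\frac{N(N-1)}2}\prod_{k=1}^N\Gamma\big(\theta(L-k+1)\big).
\end{align*}
Integrating out the first $N-1$ rows gives the joint density of the eigenvalues.

\section*{Distribution of the Condition Number}

If $\Sigma$ has $N_+$ positive entries, interlacing gives $\lambda_{N_+}>0>\lambda_{N_++1}$. The largest modulus thus occurs at some $i\in\{1,N\}$ and the smallest at some $j\in\{N_+,N_++1\}$, with $i\neq j$. For each such pair define the polyhedron
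\[
\mathcal C_{ij}(\sigma)=\{\Lambda\in\mathcal C:\ |\lambda_i|=\sigma,\ |\lambda_j|=1,\ 1<|\lambda_l|<\sigma\text{ for }l\ne i,j\}.
\]
The measure $J\,d\Lambda$ is homogeneous of degree $\theta LN$, and $Q$ is linear and positive. Scale $r=|\lambda_j|$ out of the array and use $\int_0^\infty r^{\theta LN-1}e^{-rQ}dr=\Gamma(\theta LN)Q^{-\theta LN}$. This proves the following.

\begin{theorem}\label{exact}
For $\beta>0$, $N\ge2$, real $L>N-1$ and nonsingular indefinite $\Sigma$, the condition number has density
\begin{equation}\label{density}
f(\sigma)=C_0\,\Gamma(\theta LN)\sum_{(i,j)}\int_{\mathcal C_{ij}(\sigma)}\frac{J(\Lambda)}{Q(\Lambda)^{\theta LN}}\,d'\Lambda,\qquad\sigma>1.
\end{equation}
The sum is over the at most four pairs above, and $d'\Lambda$ is Lebesgue measure in the $\frac12N(N+1)-2$ coordinates other than $\lambda_i,\lambda_j$.
\end{theorem}

\section*{Removing a Row}

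For large matrices we use a second description of $\lambda$, in which $L$ changes and $N$ does not. In this section $\Sigma$ may have any signature. For $s>0$ take independent $g\sim\Gam(s)$ and $g_1,\dots,g_N\sim\Gam(\theta)$, and put $v=(\sqrt{g_i})$. Define random maps of $\mathbb R^N$ by
\begin{equation}\label{maps}
R_s\mu=\eig\Big(\diag(\mu)\Big(I-\frac{vv^T}{g+|v|^2}\Big)\Big),\qquad
T_s\xi=\eig\Big(\diag(\xi)\Big(I+\frac{vv^T}{g}\Big)\Big).
\end{equation}
Each application uses fresh variables. The two right-hand factors are positive definite and inverse to each other. So the eigenvalues are real, $(R_s\mu)^{-1}=T_s(\mu^{-1})$ as multisets, $\|R_s\mu\|\le\|\mu\|$ and $\|T_s\xi\|\ge\|\xi\|$.

Let $P_\kappa$ be the Jack polynomial of parameter $1/\theta$, and let $[u]_\kappa=\prod_{(i,j)\in\kappa}(u+j-1-\theta(i-1))$. We use three published facts.
\begin{enumerate}
\item[(J1)] The $P_\kappa$ with at most $N$ parts are a homogeneous basis of the symmetric polynomials in $N$ variables. They are unchanged by appending zero variables, and $P_\kappa(1^M)=c_\kappa[\theta M]_\kappa$ with $c_\kappa>0$ independent of $M$ \cite{St}.
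\item[(J2)] Let $q\in\mathbb R^M$ have squared entries with the Dirichlet$(\theta,\dots,\theta)$ law. If $\kappa$ has fewer than $M$ parts, then $\E P_\kappa(\eig((I-qq^T)\diag y))=P_\kappa(y)P_\kappa(1^{M-1})/P_\kappa(1^M)$ (\cite{OO}, \cite[Corollary 1]{DEKV}).
\item[(J3)] If all $x_i>0$, the density of $\lambda$ is proportional to $\prod\lambda_i^{\alpha-1}\Delta(\lambda)^\beta\,{}_0F_0(-\lambda,x^{-1})$ \cite[Theorem 3]{DEKV}. The mean of $P_\kappa$ under this density is $[\theta L]_\kappa P_\kappa(x)$ \cite[Theorem 3.5]{BR}.
\end{enumerate}
The last assertion below is a form of the approximation by corners in \cite{OV,AN}.

\begin{lemma}\label{rows}
The law of $\lambda$ is symmetric in $x_1,\dots,x_N$. If $\lambda'$ is defined with $L+1$ in place of $L$, then $R_\alpha\lambda'\eqd\lambda$. If $\mu^0=x$ and $\mu^{j+1}=R_{\alpha+j\theta}\,\mu^j$, then $\theta j\,\mu^j\Rightarrow\lambda$ as $j\to\infty$.
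\end{lemma}

\begin{proof}
A symmetric polynomial in $\lambda^{(k)}$ is a polynomial in $x_k$, $\lambda^{(k-1)}$ and the squared entries of $v_k$. Its conditional mean is symmetric in $\lambda^{(k-1)}$. By induction $\E P_\kappa(\lambda)$ is a polynomial in $x$, so (J3) gives, for all real $x$,
\begin{equation}\label{jack}
\E P_\kappa(\lambda)=[\theta L]_\kappa P_\kappa(x).
\end{equation}
These numbers fix all mixed moments of a random permutation of $\lambda$. They determine its law, because $\|\lambda\|\le\|x\|\sum|v_k|^2$ has an exponential moment. The symmetry follows. Next,
\begin{equation}\label{jackR}
\E P_\kappa(R_s\mu)=\frac{[\theta N+s-\theta]_\kappa}{[\theta N+s]_\kappa}P_\kappa(\mu).
\end{equation}
For $s=\theta m$ with $m$ a positive integer, this is (J2) with $y=(\mu,0^m)$. The left side is a fixed combination of Dirichlet moments, so both sides are rational in $s$, and they agree for all $s>0$. Now $R_\alpha\lambda'$ has the moments (\ref{jack}). Also $\E P_\kappa(\theta j\mu^j)=(\theta j)^{|\kappa|}[\theta L]_\kappa P_\kappa(x)/[\theta(L+j)]_\kappa$ converges to (\ref{jack}).
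\end{proof}

\section*{Location of the Extreme Eigenvalues}

We treat the largest and the smallest eigenvalue together. Let $\eps=\pm1$ and $\xi=x^\eps$. Put $\ell=L+1$ if $\eps=1$, and $\ell=n$ if $\eps=-1$. Define
\[
\psi(z)=\sum_i\frac{z\xi_i}{1-z\xi_i},\qquad \tau=\ell+\eps\psi,\qquad V=\frac{\tau^\eps}{z},\qquad \phi=\frac{z\psi'}{\tau},
\]
so that $zV'/V=\phi-1$. Call $z>0$ \emph{admissible} if $z\max_i\xi_i<1$ and $\tau(z)>0$, and set
\begin{equation}\label{edges}
e_\eps(\Sigma)=\inf_{z\text{ admissible}}V(z),\qquad E_\eps=\max\big(e_\eps(\Sigma),e_\eps(-\Sigma)\big).
\end{equation}
We write $E_+$ and $E_-$ for the two cases.

Comment: These are versions of the classical formulas for the edges of the limiting spectrum \cite{SC}. We need them for every $\beta$, uniformly in $\Sigma$, and however slowly $n$ grows. The idea of moving a barrier ahead of rank one updates comes from \cite{BSS}; see also \cite{CT}.

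\begin{lemma}\label{barrier}
Fix $\beta$ and $0<\delta<1$. Let $\Sigma$ be nonsingular, of any signature, and let $z>0$ satisfy
\[
z\max\xi_i\le1-\delta,\qquad\phi(z)\le1-\delta,\qquad\delta\ell\le\tau(z)\le\ell/\delta.
\]
Put $\zeta_i=(\lambda_i/\theta)^\eps/V(z)$ and $y_i=\zeta_i/(1-\zeta_i)$. As $\ell\to\infty$, with probability tending to one and uniformly in all other parameters,
\[
\max\zeta_i<1,\qquad\sum y_i=\psi(z)+o(\ell),\qquad\sum y_i(1+y_i)=\frac{\tau\phi}{1-\phi}+o(\ell).
\]
\end{lemma}

\begin{proof}
Let $\xi^j=(\mu^j)^\eps$, with $\mu^j$ from Lemma \ref{rows}. For both signs, (\ref{maps}) reads
\[
\xi^{j+1}=\eig\big(\diag(\xi^j)(I-\eps vv^T/h)\big),\qquad h\sim\Gam(\theta(\ell+j)),
\]
where $h=g+|v|^2$ or $h=g$. Below, $\psi,\tau,\phi$ are evaluated at $z$. Put $z_j=z(1+j/\tau)^\eps$, so that $z_j\xi^j\Rightarrow\zeta$. At time $j$ write
\[
y_i=\frac{z_j\xi_i^j}{1-z_j\xi^j_i},\qquad S_r=\sum y_i^r,\qquad B_r=S_r+S_{r+1},\qquad m=\tau+j,\qquad b=-\frac{\eps}{m}.
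\]
At time $0$ we have $S_1=\psi=O(\ell)$, $B_1=\phi\tau$, $0\le S_2=\phi\tau-\psi=O(\ell)$ and $S_3\le S_2/\delta$. Call time $j$ \emph{good} if
\[
z_j\max_i\xi^j_i<1,\qquad|S_1-\psi|\le\ell^{0.65},\qquad S_2\le A_2\ell,\qquad S_3\le A_3\ell,
\]
with large constants $A_2,A_3$ chosen below. At a good time $y_i>-1$, so $\sum|y_i|^3\le S_3+2S_2$. Hence $\|y\|=O(\ell^{1/3})$ and $\sum|y_i|^r=O(\ell^{r/3})$ for $r\ge3$. We analyze one step from a good time.

\emph{Moving the barrier.} Replace $z_j$ by $z_{j+1}$, keeping $\xi^j$, and mark the new values with a bar. No pole is crossed, because $1-z_j\xi_i^j\ge c\ell^{-1/3}$ and $\log(z_{j+1}/z_j)=-b+O(m^{-2})$. The derivative of $y_i$ in $\log z_j$ is $y_i(1+y_i)$. For $r\le3$, Taylor's formula gives
\begin{equation}\label{shift}
\bar S_r=S_r-rb\bar B_r+O(m^{-2}\ell^{(r+2)/3}),\qquad \bar B_r=B_r+O(m^{-1}\ell^{(r+2)/3}).
\end{equation}

\emph{Updating the matrix.} Let $U=\diag(\bar y)$ and $w=v/\sqrt\theta$. By the Sherman--Morrison formula, the $y_i$ at time $j+1$ are the eigenvalues of
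\[
U+\tilde b\,Uww^T(I+U),\qquad\tilde b=\frac{-\eps\theta}{h+\eps v^TUv}.
\]
With $\tilde B_r=w^TU^r(I+U)w$, taking traces of powers gives
\begin{equation}\label{update}
\begin{aligned}
S_1(j+1)&=\bar S_1+\tilde b\tilde B_1,\\
S_2(j+1)&=\bar S_2+2\tilde b\tilde B_2+\tilde b^2\tilde B_1^2,\\
S_3(j+1)&=\bar S_3+3\tilde b\tilde B_3+3\tilde b^2\tilde B_1\tilde B_2+\tilde b^3\tilde B_1^3.
\end{aligned}
\end{equation}

The $L^q$ norm of $\sum c_i(g_i-\theta)$ is at most $C_q|c|$. So, given the past, $\tilde B_r-\bar B_r$ has mean zero and $L^q$ norm $O(\ell^{(r+1)/3})$. In particular $\tilde B_1,\tilde B_2=O(\ell)$ and $\tilde B_3=O(\ell^{4/3})$ in every $L^q$. Likewise $h+\eps v^TUv$ is within $m^{0.6}$ of its mean $\theta(m+\eps(\bar S_1-\psi))$, except with probability $O(m^{-2})$. These exceptions have total probability $O(1/\ell)$, and we discard them. Then
\begin{equation}\label{btilde}
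|\tilde b-b|\le Cm^{-2}\big(|S_1-\psi|+m^{0.6}\big)=O(m^{-1.35}).
\end{equation}
Moreover $h+t\eps v^TUv>0$ for $0\le t\le1$. Thus no eigenvalue of $\diag(\xi^j)(I-t\eps vv^T/h)$ meets $1/z_{j+1}$, and the first condition for goodness persists.

\emph{Summing the steps.} Add (\ref{shift}) and (\ref{update}) up to any time $k$ not exceeding the first bad time. The terms $b(\tilde B_r-\bar B_r)$ for $r=1,2,3$, and $b^2B_1(\tilde B_2-\bar B_2)$, are martingale differences. By Doob's inequality, the suprema of their stopped sums have $L^2$ norms $O(\ell^{1/6})$, $O(\ell^{1/2})$, $O(\ell^{5/6})$ and $O(\ell^{1/2})$ respectively.

The other errors are bounded by their expected absolute sums. By (\ref{btilde}), this is $O(\ell^{1/3})$ for $(\tilde b-b)(\tilde B_1-\bar B_1)$, and $O(\ell^{4/3-0.35})$ for $(\tilde b-b)\tilde B_r$ with $r=2,3$. Replacing $\tilde b,\tilde B_1$ by $b,B_1$ in the nonlinear terms of (\ref{update}) costs $O(\ell^{2/3})$. The remainders from (\ref{shift}) cost $O(\ell^{(r-1)/3})$. So with probability tending to one, for all such $k$,
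\begin{align*}
|S_1(k)-\psi|&\le C\sum_{j<k}\ell m^{-2}|S_1(j)-\psi|+\ell^{0.61},\\
B_1(k)&=\phi\tau+\sum_{j<k}m^{-2}B_1(j)^2+O(\ell^{0.99}),\\
B_2(k)&=B_2(0)+\sum_{j<k}\big(b^2B_1^2+3b^2B_1B_2+b^3B_1^3\big)(j)+O(\ell^{0.99}).
\end{align*}

Since $\sum_j\ell m^{-2}=O(1)$, the discrete Gronwall inequality applies to each line. The first gives $S_1-\psi=O(\ell^{0.61})$. For the second, compare with
\[
H_j=\frac{\phi\tau}{1-\phi j/(\tau+j)},\qquad H_{j+1}-H_j=\frac{H_jH_{j+1}}{m(m+1)}.
\]
The denominator of $H_j$ is at least $\delta$, so $H_j=O(\ell)$ and $B_1(k)=H_k+O(\ell^{0.99})$. Hence $S_2=B_1-S_1\le A_2\ell$ for large $\ell$, if $A_2$ is large in terms of $\delta$. As $B_2\ge0$, the third line then gives $S_3\le B_2\le C\ell+o(\ell)$ with $C$ independent of $A_3$. Taking $A_3>C$, we see that there is no first bad time.

Finally let $j\to\infty$, so that $H_j\to\tau\phi/(1-\phi)$. The bounds obtained confine $z_j\xi^j$ to a closed set, because $S_2\le A_2\ell$ keeps its entries away from $1$. They therefore pass to the weak limit $\zeta$.
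\end{proof}

\begin{lemma}\label{edge}
Let $\Sigma$ be nonsingular and indefinite, and put $\nu=\|\xi\|+\sqrt{p_2(\xi)/\ell}+|p_1(\xi)|/\ell$. Then
\[
\tfrac1{110}\,\ell^\eps\nu\le E_\eps\le10\,\ell^\eps\nu .
\]
For fixed $\beta$, $\|(\lambda/\theta)^\eps\|/E_\eps\to1$ in probability as $\ell\to\infty$, uniformly in all other parameters.
\end{lemma}

\begin{proof}
By scaling assume $\nu=1$. The function $\psi$ is convex on $(0,1/\max\xi_i)$, and there
\[
\psi\ge zp_1+\frac{z^2p_2}{1+z},\qquad\psi\ge-\frac{Nz}{1+z}.
\]
Using the first bound for $\eps=-1$ and the second for $\eps=1$, we get $(\tau/\ell)^\eps\ge1/(1+z)$ for admissible $z$.

For one of $\pm\Sigma$, every admissible $z$ is below $10$. This is clear if $\|\xi\|\ge\frac13$, which always holds when $\eps=1$. Otherwise $|p_1|\ge\ell/3$ or $p_2\ge\ell/9$; choose the sign with $p_1\ge0$ and use $\psi<\ell$. This proves the lower bound on $E_\eps$. For $z\le\frac18$ we have $|\psi|\le\ell/7$ and $0\le z\psi'-\psi\le\ell/49$. Hence $\phi<\frac12$ there and $V(\frac18)\le10\ell^\eps$, which is the upper bound.

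It remains to show that $\max_i(\lambda_i/\theta)^\eps=e_\eps(\Sigma)+o(\ell^\eps)$ in probability, since this also applies to $-\Sigma$. Take $K$ large and then $\delta$ small. Constants $c_K,C_K$ do not depend on $\delta$. Let $z_0\geq\frac18$ be the first $z>0$ at which
\[
\text{(i) } \phi=1-\delta,\qquad\text{or (ii) } z\max\xi_i=1-\delta,\qquad\text{or (iii) } z=K.
\]
Write $S_2=z\psi'-\psi=\sum(z\xi_i/(1-z\xi_i))^2$. While $\phi<1$ we have $\psi+S_2<\ell+\eps\psi$. For $\eps=-1$ this gives $\psi<\ell/2$, and for $\eps=1$ it gives $\psi\le\sqrt{NS_2}\le\ell$. So on $(0,z_0]$ the function $V$ decreases and
\[
\frac1{1+K}\le(\tau/\ell)^\eps\le2,\qquad\phi\ge\psi/\tau\ge-C_K.
\]
From now on, statements about $\lambda$ hold with probability tending to one. Lemma \ref{barrier} applies at $z_0$ and gives $\max(\lambda_i/\theta)^\eps<V(z_0)$. In case (iii), both this maximum and $e_\eps$ lie in $[0,2\ell^\eps/K]$.

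For admissible $tz_0$ with $t>1$, convexity of $\psi$ gives
\[
\frac{V(tz_0)}{V(z_0)}\ge\frac{1+\phi(z_0)(t-1)}t=1-\big(1-\phi(z_0)\big)\Big(1-\frac1t\Big).
\]
So in cases (i) and (ii), $(1-C_K\delta)V(z_0)\le e_\eps\le V(z_0)\le10\ell^\eps$. It now suffices to prove $\max\zeta_i\ge1-C_K\sqrt\delta$ in these two cases, where $\zeta$ is formed at $z_0$.

\emph{Case (i).} Apply Lemma \ref{barrier} at $z=\frac18$ to $\Sigma$ and to $-\Sigma$. As $y_i\ge\zeta_i$ whenever $0<\zeta_i<1$, we get $\sum(\lambda_i/\theta)^{2\eps}\le C\ell^{1+2\eps}$. At $z_0$, therefore, $\sum\zeta_i^2\le C_K\ell$. Lemma \ref{barrier} at $z_0$ gives
\[
\frac{c_K\ell}{\delta}\le\sum y_i^2\le\frac{\sum\zeta_i^2}{(1-\max\zeta_i)^2},
\]
which is the required bound.

\emph{Case (ii).} By Lemma \ref{rows} we may assume $\xi_N=\max\xi_i$. Deleting $x_N$ changes $\tau$ and $z_0\psi'$ by $O_\delta(1)$, so Lemma \ref{barrier} applies to $\lambda^{(N-1)}$ at $z_0$. Let $y_i$ and $\hat V$ be the quantities for this smaller problem. Put
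\[
u=\theta\hat V^{\eps}=\theta\tau z_0^{-\eps}(1+o(1)),\qquad D=\diag(\lambda^{(N-1)},0),\qquad G=v_N^T(u-D)^{-1}v_N.
\]
Let $g_1,\dots,g_{N-1},g_0$ be the squared entries of $v_N$. Then $uG$ equals $g_0+\sum g_i(1+y_i)$ if $\eps=1$, and $g_0-\sum g_iy_i$ if $\eps=-1$. In both cases its conditional mean is $\theta\tau+o(\ell)$ and its conditional variance is $O_\delta(\ell)$. Hence $x_NG=(1-\delta)^\eps+o(1)$.

We also have $u^2|(u-D)^{-1}v_N|^2\ge c_K\ell$. Indeed the left side is at least $(uG)^2/|v_N|^2$, which suffices for $\eps=1$, and at least $g_0$, which suffices for $\eps=-1$. So in operator norm
\[
\big\|(u-D-x_Nv_Nv_N^T)^{-1}-(u-D)^{-1}\big\|=\frac{x_N|(u-D)^{-1}v_N|^2}{|1-x_NG|}\ge\frac{c_K}{\delta u}.
\]
Thus $\lambda$ or $\lambda^{(N-1)}$ has an entry within $C_K\delta u$ of $u$. Since $x_N>0$, interlacing gives $\max\lambda_i^\eps\ge\max(\lambda_i^{(N-1)})^\eps$. Either way $\max\zeta_i\ge1-C_K\delta$.
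\end{proof}

\section*{The Smallest Eigenvalue When $L-N$ Is Fixed}

Now fix $\beta$ and $n$; constants in this section may depend on both. The smallest eigenvalue no longer concentrates, and we extend $T_s$ to a space that allows $N=\infty$. The space is that of Olshanski and Vershik \cite{OV}, used for general $\beta$ in \cite{AN}. For other Markov evolutions on spaces of this kind, see \cite{BO,AL}.

Let $\Omega$ consist of triples $\omega=(\gamma,d,\xi)$, where $\gamma\in\mathbb R$, $d\ge0$, and $\xi$ is a square summable multiset of nonzero reals. Define
\[
p_1=\gamma,\quad p_2=d+\sum\xi_i^2,\quad p_k=\sum\xi_i^k\ \ (k\ge3),\qquad\|\omega\|=\max|\xi_i|,\qquad\langle\omega\rangle=\sqrt{p_1^2+p_2},
\]
with $\|\omega\|=0$ if $\xi$ is empty. The entire function
\[
\Phi_\omega(z)=e^{-\gamma z-dz^2/2}\prod_i(1-\xi_iz)e^{\xi_iz}
\]
equals $\exp(-\sum p_kz^k/k)$ near $0$, so the $p_k$ determine $\omega$. Convergence in $\Omega$ means convergence of every $p_k$, and $c\omega$ is the point with power sums $c^kp_k$. A finite vector or diagonal matrix is identified with the point having the same power sums.

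If $\langle\omega\rangle\le R$, the $i$th largest entry of $\xi$ of either sign has modulus at most $R/\sqrt i$. A diagonal argument with dominated convergence then shows that $\{\langle\omega\rangle\le R\}$ is compact and that $\|\omega\|$ is continuous. In particular $\Omega$ is closed among all sequences $(p_k)$. Finite vectors are dense: take $m$ entries of $\xi$, then $m$ copies each of $\pm\sqrt{d/2m}$, and correct $p_1$ with many tiny equal entries.

Comment: Limits of definite matrices have $d=0$. The parameter $d$ records cancellation between the signs.

With independent $g_i\sim\Gam(\theta)$ and a standard normal $Z$, put
\[
m_k(\omega)=\theta p_k+\sum_i(g_i-\theta)\xi_i^k+\mathbf 1_{k=1}\sqrt{\theta d}\,Z,\qquad M(z)=\sum_{k\ge1}m_kz^k.
\]
The joint cumulant of $m_{k_1},\dots,m_{k_r}$ is $\theta(r-1)!\,p_{k_1+\dots+k_r}$, and $|p_k|\le\langle\omega\rangle^k$. By the method of moments, the law of $(m_k)$ is continuous in $\omega$. For $q>0$ we also have
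\begin{equation}\label{moments}
\E|m_k|^q\le C_{k,q}\langle\omega\rangle^{kq},\qquad\E|m_1|^q\ge c_q\langle\omega\rangle^q .
\end{equation}
To see the second bound, note that for $\omega\ne0$ the variable $m_1$ is atomless or a nonzero constant, and use compactness of $\{\langle\omega\rangle=1\}$.

For a finite vector, (\ref{maps}) gives
\begin{equation}\label{T}
\Phi_{T_s\omega}=\Phi_\omega\cdot(1-M/g),\qquad\text{that is,}\qquad
p_k(T_s\omega)=p_k+\sum_{r=1}^k\frac{k}{r\,g^{r}}\,[z^k]M(z)^r .
\end{equation}
We take (\ref{T}) as the definition of $T_s\omega$ for all $\omega\in\Omega$. Its law is continuous in $\omega$. By density, it lies in $\Omega$ and satisfies $\|T_s\omega\|\ge\|\omega\|$ almost surely.

\begin{lemma}\label{Y}
Let $s_j=\alpha+j\theta$. For each $\omega\in\Omega$ the limit
\begin{equation}\label{defY}
Y_\alpha(\omega)=\lim_{j\to\infty}s_j^{-1}\,T_{s_{j-1}}\cdots T_{s_1}T_{s_0}\,\omega
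\end{equation}
exists almost surely, and its law is continuous in $\omega$. For every nonsingular $\Sigma$, $Y_\alpha(\Sigma^{-1})\eqd\lambda^{-1}$. Moreover, with $g\sim\Gam(\alpha)$ independent of $m_1(\omega)$,
\begin{equation}\label{identities}
Y_\alpha(\omega)\eqd T_\alpha Y_{\alpha+\theta}(\omega),\qquad m_1(Y_\alpha(\omega))\eqd m_1(\omega)/g .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_j$ be the $j$th term of (\ref{defY}), so $\eta_{j+1}=\frac{s}{s+\theta}T_s\eta_j$ with $s=s_j$. Let $D_k=p_k(\eta_{j+1})-p_k(\eta_j)$. Use (\ref{moments}), (\ref{T}) and
\[
\Big(\frac s{s+\theta}\Big)^k\Big(1+\frac{k\theta}{s-1}\Big)=1+O(s^{-2}).
\]
For $j$ large in terms of $k$, they give
\begin{equation}\label{increments}
|\E(D_k\mid\eta_j)|\le C_kj^{-2}\langle\eta_j\rangle^k,\qquad\E(D_k^2\mid\eta_j)\le C_kj^{-2}\langle\eta_j\rangle^{2k}.
\end{equation}
In particular $\E(\langle\eta_{j+1}\rangle^2\mid\eta_j)\le(1+Cj^{-2})\langle\eta_j\rangle^2$ for $j\ge j_0$, where $j_0$ is fixed.

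Let $\omega$ range over a compact set. The laws of $\eta_{j_0}$ are tight, by continuity. The maximal inequality for nonnegative supermartingales then makes $\sup_{j\ge j_0}\langle\eta_j\rangle$ tight. While $\langle\eta_j\rangle\le R$, the increments of $p_k$ after time $j$ have total drift $O(R^k/j)$ and total conditional variance $O(R^{2k}/j)$, by (\ref{increments}). Doob's inequality shows that $\sup_{i\ge j}|p_k(\eta_i)-p_k(\eta_j)|\to0$ in probability, uniformly in $\omega$. This gives almost sure convergence. It also gives continuity, since the law of each $\eta_j$ is continuous in $\omega$.

Lemma \ref{rows} now gives $Y_\alpha(\Sigma^{-1})\eqd\lambda^{-1}$, and the first identity in (\ref{identities}) for finite vectors.

For the second, let $\xi$ be finite and $z$ imaginary. Then $\E e^{zm_1(\xi)}=\Phi_\xi(z)^{-\theta}$, with the branch continuous from $z=0$, and $M(z)=\sum g_i\xi_iz/(1-\xi_iz)$ has nonpositive real part. Take independent $h\sim\Gam(\theta)$ and $g\sim\Gam(s)$. Averaging over the $g_i$ in the last step,
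\[
\E e^{zm_1(T_s\xi)}=\Phi_\xi(z)^{-\theta}\,\E(1-M/g)^{-\theta}=\Phi_\xi(z)^{-\theta}\,\E e^{hM/g}=\E\,\Phi_\xi\big((1+h/g)z\big)^{-\theta}.
\]
So $T_s$ divides $m_1$, in law, by an independent Beta$(s,\theta)$ variable. After $j$ steps the divisor is Beta$(\alpha,j\theta)$, and $s_j$ times this converges to $\Gam(\alpha)$. Both identities extend to $\Omega$ by continuity.
\end{proof}

\begin{lemma}\label{tail}
For all $\eta\in\Omega$ and $t>0$, $\PP(\|T_\alpha\eta\|>t)\le C\langle\eta\rangle^\alpha t^{-\alpha}$. For $\omega\neq0$, $\|Y_\alpha(\omega)\|>0$ almost surely, and
\begin{equation}\label{tailconst}
\lim_{t\to\infty}t^{\alpha}\,\PP(\|Y_\alpha(\omega)\|>t)=\frac{\Gamma(\theta)\,\E|m_1(\omega)|^\alpha}{\Gamma(\alpha+1)\Gamma(\alpha+\theta)}.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim we may assume $t>2\langle\eta\rangle$. By (\ref{T}), $\|T_\alpha\eta\|>t$ exactly when $M(z)=g$ for some real $z$ with $|z|<1/t$. On this interval
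\[
0\le M(z)-m_1z=\theta dz^2+\sum\frac{g_i\xi_i^2z^2}{1-\xi_iz}\le2m_2z^2 .
\]
Therefore
\[
\PP\big(g<|m_1|/t\big)\le\PP(\|T_\alpha\eta\|>t)\le\PP\big(g\le|m_1|/t+2m_2/t^2\big).
\]
Now $\PP(g\le u)\le u^\alpha/\Gamma(\alpha+1)$, with asymptotic equality as $u\to0$. With (\ref{moments}) this proves the first claim. It also shows that $t^\alpha\PP(\|T_\alpha\eta\|>t)\to\E|m_1(\eta)|^\alpha/\Gamma(\alpha+1)$.

Take $\eta=Y_{\alpha+\theta}(\omega)$. By (\ref{moments}) and (\ref{identities}), for $0<q<\alpha+\theta$,
\begin{equation}\label{etamoment}
c_q\E\langle\eta\rangle^q\le\E|m_1(\eta)|^q=\frac{\Gamma(\alpha+\theta-q)}{\Gamma(\alpha+\theta)}\E|m_1(\omega)|^q\le C_q\langle\omega\rangle^q .
\end{equation}
Dominated convergence with $q=\alpha$ gives (\ref{tailconst}).

By (\ref{identities}), $m_1(\eta)\ne0$, and so $\eta\ne0$, almost surely. If $\|\eta\|>0$, then $\|T_\alpha\eta\|>0$. If $\|\eta\|=0$, then $M$ is a nonconstant polynomial. In that case $\Phi_{T_\alpha\eta}$ has a zero, and again $\|T_\alpha\eta\|>0$.
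\end{proof}

\section*{Condition Numbers of Large Matrices}

We now combine the two factors of $\sigma=\|\lambda\|\,\|\lambda^{-1}\|$. Recall $\bar\sigma$ from (\ref{scale}) and $E_\pm$ from (\ref{edges}).

\begin{theorem}\label{size}
Fix $\beta>0$, and let $\Sigma$ range over all nonsingular indefinite diagonal matrices.
\begin{enumerate}
\item[(a)] As $L-N\to\infty$, $\sigma/(E_+E_-)\to1$ in probability, uniformly in $N$ and $\Sigma$.
\item[(b)] For each $\delta>0$ there is $K=K(\beta,\delta)$ such that, for all integers $L\ge N\ge2$ and all $\Sigma$,
\[
\PP\big(\bar\sigma/K\le\sigma\le K\bar\sigma\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{edge} for both values of $\eps$.

For (b), divide $\|\lambda\|$ by $L\|\Sigma\|$, and $\|\lambda^{-1}\|$ by the bracket in (\ref{scale}). It suffices to show that each ratio is tight in $(0,\infty)$ along some subsequence of any sequence of parameters. Lemma \ref{edge} does this for the first ratio if $L\to\infty$, and for the second if $n\to\infty$.

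If $L$ and $N$ are constant, use $|\sum x_k|v_k|^2|/N\le\|\lambda\|\le\|x\|\sum|v_k|^2$, where the $|v_k|^2$ are independent $\Gam(\theta L)$ variables. If $n$ is constant, the bracket is comparable to $\langle\Sigma^{-1}\rangle$. Then use Lemmas \ref{Y} and \ref{tail} and compactness of $\{\langle\omega\rangle=1\}$.
\end{proof}

\begin{theorem}\label{limit}
Fix $\beta>0$ and a real $n=L-N+1>0$. For each $N\geq2$ let $\Sigma$ be nonsingular and indefinite, and put $c_N=\sqrt{(\tr\Sigma^{-1})^2+\tr\Sigma^{-2}}$.
\begin{enumerate}
\item[(a)] If $\Sigma^{-1}/c_N\to\omega$ in $\Omega$ as $N\to\infty$, then
\[
\frac{\sigma}{\theta E_+c_N}\Rightarrow\|Y_\alpha(\omega)\|.
\]
The limit is almost surely positive and has the tail (\ref{tailconst}). Every sequence has a subsequence satisfying the hypothesis, and every $\omega$ with $\langle\omega\rangle=1$ occurs.
\item[(b)] There is $C=C(\beta,n)$ such that $\PP(\sigma>t\bar\sigma)\le Ct^{-\beta n/2}$ for all $N$, $\Sigma$ and $t>0$. The exponent cannot be increased.
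\end{enumerate}
\end{theorem}

\begin{proof}
The convergence follows from Lemma \ref{edge} with $\eps=1$, Lemma \ref{Y}, and the scaling $Y_\alpha(c\omega)\eqd cY_\alpha(\omega)$. The last sentence of (a) follows from compactness and density, since a finite vector can be padded with tiny entries of both signs.

For (b), write $\lambda=R_\alpha\lambda'$ as in Lemma \ref{rows}, and let $\eta=(\lambda')^{-1}$. Then $\sigma\le\|\lambda'\|\,\|T_\alpha\eta\|$, so Lemma \ref{tail} gives
\[
\PP(\sigma>t)\le Ct^{-\alpha}\,\E\big(\|\lambda'\|^\alpha\langle\eta\rangle^\alpha\big).
\]
The eigenvalues in (\ref{model}) increase with each $x_k$. Hence $\lambda'_1$ and $-\lambda'_N$ are each stochastically at most $\|\Sigma\|$ times the top eigenvalue for $\Sigma=I$. By \cite{DE}, that eigenvalue is distributed as $\frac12\|B\|^2$, where $B$ is bidiagonal with $\chi$ entries of at most $\beta(L+1)$ degrees of freedom. We have $\|B\|\le2\max B_{ij}$ and $\E e^{\max B_{ij}^2/4}\le2N\,2^{\theta(L+1)}$. So $\|\lambda'\|=O(L\|\Sigma\|)$ in every $L^q$.

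H\"older's inequality and (\ref{etamoment}) now bound the expectation by $C(L\|\Sigma\|c_N)^\alpha\le C'\bar\sigma^\alpha$. A larger exponent would contradict (a) and (\ref{tailconst}).
\end{proof}

\section*{Special Cases}

\subsection*{Rank two}

Let $N=2$ and $x_1>0>x_2$. Put $a=x_1-\sigma x_2$ and $b=\sigma x_1-x_2$. In the term of (\ref{density}) with $\lambda=(\sigma,-1)$, substitute $\lambda^{(1)}=\sigma+(\sigma+1)\frac{w}{1-w}$. This gives $|x_1x_2|Q=\frac{a+bw}{1-w}$. The term with $\lambda=(1,-\sigma)$ is the same with $a$ and $b$ exchanged. Thus
\[
f(\sigma)=\frac{|x_1x_2|^{\theta L}\Gamma(\beta L)(\sigma+1)^\beta\sigma^{\alpha-1}}{\Gamma(\theta)\Gamma(\theta L)\Gamma(\alpha)}
\int_0^1w^{\theta-1}(1-w)^{\beta(L-1)}\Big[\frac1{(a+bw)^{\beta L}}+\frac1{(b+aw)^{\beta L}}\Big]dw .
\]
Euler's integral and the duplication formula turn this into the condition number density of \cite{ME}, with ${}_2F_1(\beta L,\frac\beta2;\beta L-\frac\beta2+1;\cdot)$ evaluated at $-b/a$ and $-a/b$.

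\subsection*{Signature matrices}

Let $\Sigma=\diag(\pm1)$, with both signs present. For $L=N$, Theorem \ref{size}(b) says that $\sigma$ is of order $N^{3/2}+N|\tr\Sigma|$.

If $n$ and $\tr\Sigma$ are $o(N)$, then for $\eps=1$ we have $V(z)/N\to1/(z(1-z^2))$, and so $E_+/N\to3\sqrt3/2$. In particular, for fixed $n$ and $\tr\Sigma/\sqrt N\to\gamma\in\mathbb R$,
\begin{equation}\label{critical}
\frac{\sigma}{N^{3/2}}\Rightarrow\frac{3\sqrt3\,\beta}{4}\,\big\|Y_\alpha(\gamma,1,\emptyset)\big\|.
\end{equation}
Here $m_1$ is normal with mean $\theta\gamma$ and variance $\theta$. For real square $W$ and $\gamma=0$, the limit in (\ref{critical}) exceeds $t$ with probability asymptotic to $3^{3/4}\Gamma(\frac34)/\sqrt{\pi t}$.

If $\tr\Sigma=0$, $n\to\infty$ and $n=o(N)$, then $1/E_-\sim\max_{z>0}z(n-Nz^2)$. Theorem \ref{size}(a) gives, for every $\beta$,
\[
\sigma\,(n/N)^{3/2}\to27/4\quad\text{in probability.}
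\]

\subsection*{Dominant trace}

Suppose $n$ is fixed and $\tr\Sigma^{-2}=o((\tr\Sigma^{-1})^2)$. The limit in Theorem \ref{limit} is then $\|Y_\alpha(1,0,\emptyset)\|$. By Lemma \ref{Y} with $\Sigma=I$, its reciprocal is the limit of $N\lambda_N$ in the $\beta$-Laguerre ensemble, the hard edge law of \cite{RR}. For $L=N$ this reciprocal exceeds $t$ with probability $e^{-t-\sqrt{2t}}$ if $\beta=1$, and $e^{-t}$ if $\beta=2$ \cite{E}. For signature matrices, the classical law therefore returns once $|\tr\Sigma|/\sqrt N\to\infty$.

\subsection*{Complex matrices}

For $\beta=2$ and integer $n\ge1$, every limit law is a Fredholm determinant. Put $F(v)=v^{1-n}\Phi_\omega(1/v)$ and take $r>\|\omega\|$. Let $\mathcal D_\pm$ be the positively oriented boundary of $\{|u|<r,\ \pm\operatorname{Re}u>0\}$. Then
\begin{equation}\label{fredholm}
\begin{gathered}
\PP\big(\|Y_n(\omega)\|\le1/t\big)=\det(I-\mathcal K)_{L^2(-t,t)},\\
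\mathcal K(x,y)=\frac{\sgn x}{(2\pi i)^2}\oint_{\mathcal D_{\sgn x}}\!du\oint_{|v|=2r}\!dv\;\frac{e^{vy-ux}}{v-u}\,\frac{F(v)}{F(u)} .
\end{gathered}
\end{equation}

To prove this, first let $\omega=\Sigma^{-1}$ have distinct entries $a_j$, so that $F(v)=v^{-L}\prod(v-a_j)$. By \cite[Theorem 1]{FIL}, the density of $\lambda$ is proportional to $\det[\lambda_i^{L-j}]\det[f_j(\lambda_i)]$, where $f_j(y)=e^{-a_jy}\mathbf 1_{a_jy>0}$. We have $\int f_j(y)y^k\,dy=\sgn(a_j)\,k!\,a_j^{-k-1}$. Hence the basis of the span of $y^{L-N},\dots,y^{L-1}$ dual to the $f_j$ is
\[
h_j(y)=\frac{\sgn a_j}{2\pi i\,F'(a_j)}\oint_{|v|=2r}\frac{e^{vy}F(v)}{v-a_j}\,dv.
\]
The eigenvalues are determinantal with kernel $\sum f_j(x)h_j(y)$ \cite{B}, and this sum equals $\mathcal K$ by residues in $u$. That proves (\ref{fredholm}) for such $\omega$.

In general, approximate $\omega$ by vectors with distinct nonzero entries. The bound $|\Phi_\omega(z)|\le\exp(|p_1z|+p_2|z|^2/2)$ makes the functions $\Phi$ converge locally uniformly, and $|\Phi|\ge1$ on the imaginary axis. So the kernels converge boundedly on $[-t,t]^2$. By Hadamard's inequality the determinants converge, to a function continuous in $t$. Lemma \ref{Y} then gives (\ref{fredholm}).

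Comment: In (\ref{critical}), $F(v)=v^{1-n}e^{-\gamma/v-1/(2v^2)}$. Up to conventions, $\mathcal K$ is then the kernel found by Deschout and Kuijlaars \cite{DK} for Angelesco ensembles on two touching intervals. For $n=1$ and $\gamma=0$, the function $\mathcal K(x,x)$ has zero one-sided derivatives at $0$, because $\oint F=0$. The $2\times2$ minors of $\mathcal K$ on $(-t,t)$ are $O(t)$. With (\ref{tailconst}), the determinant is $1-t\sqrt{2/\pi}+O(t^3)$. This law is therefore not a rescaling of the exponential law of the case $\Sigma=I$.

\section*{Future Work}

For general $\beta$ the limit laws are given here by the convergent construction (\ref{defY}), not in closed form. A stochastic operator for (\ref{critical}), like the one in \cite{RR}, would be of interest. We have also not determined the fluctuations of $\sigma$ about $E_+E_-$ when $L-N\to\infty$.

\end{document}
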